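\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm, right=3cm, top=3.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RH}{\mathcal{RH}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{An Upper Bound Theorem for Horn Non-Clausal Formulas\\ in Many-Valued Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every formula of the regular Horn non-clausal class $\RH$, introduced by Imaz, is equivalent to a Horn clausal formula, which may be exponentially longer. That gap requires many propositions. With infinitely many truth-values, however, a formula can be long and mention only a few propositions. We ask how many clauses are needed to express an $\RH$ formula of size $n$ over a \emph{fixed} number $d\ge2$ of propositions, without introducing new ones.

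Firstly, we prove that for tree formulas of any fixed depth $h\ge3$ the worst case is $\Theta(n^{\lceil d/2\rceil})$. To this end we extend the Upper Bound Theorem for unions of orthants, which concerns depth two, to every bounded depth.

Secondly, we show that the depth restriction matters. For even $d\ge4$, some trees of logarithmic depth need $\Omega(n^{d/2+0.18})$ clauses. On the other hand, $O(n^{0.95d+0.05})$ clauses suffice for all trees.

Thirdly, we prove that the worst case is $\Theta(n^{d-1})$ when sub-formulas may be shared.

As an application, entailment between $\RH$ trees of bounded depth is decidable in time $n^{d/2+O(1)}$. Under the Strong Exponential Time Hypothesis this exponent is optimal up to the additive constant, and with sharing no exponent below $d-1$ is possible.

\vspace{.15cm}
\noindent{\bf Field:} {\em Succinctness and Complexity in Many-Valued Automated Reasoning.}
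\end{abstract}

\section{Introduction}

In regular many-valued logic, propositions take values in a totally ordered set, and a literal compares one proposition with a threshold. Non-clausal (NC) formulas combine such literals by nested conjunctions and disjunctions. Imaz \cite{Imaz} singled out the class $\RH$ of those NC formulas in which no disjunction has two disjuncts containing positive literals. He showed that satisfiability is polynomial for $\RH$, and that distributivity turns each of its members into a regular Horn formula in the sense of H\"ahnle \cite{Hahnle}.

Thus $\RH$ says nothing that Horn clauses cannot say, and its benefit is brevity. The gain can be exponential, already in propositional logic \cite{ImazProp}. This fact makes no use of the additional truth-values: it comes from letting the number of propositions grow.

Regular logic offers a second way for a formula to be long. A rule base about a handful of graded quantities may compare them with thousands of thresholds. This situation has no propositional counterpart, and it raises a question that, to our knowledge, has not been considered:

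\begin{quote}
{\em How many clauses are needed to express an $\RH$ formula of size $n$ over $d$ propositions, when $d$ is fixed and $n$ grows?}
\end{quote}

The thresholds cut the space of interpretations into $O(n^d)$ cells, so the answer is polynomial and the issue is its exponent. Outside $\RH$, formulas of depth three already need $\Omega(n^d)$ clauses. Inside $\RH$, we will see that the exponent depends on two features that are immaterial to the polynomiality of satisfiability: the nesting depth, and whether the formula is a tree or a directed acyclic graph (DAG).

Our first and main contribution is that {\em an $\RH$ tree of size $n$ and depth $h$ is equivalent to at most $C_d^{\,h}\,n^{\lceil d/2\rceil}$ Horn clauses}, where $C_d$ depends only on $d$. The exponent is attained at depth three. Behind this lies a geometric statement. It is known that the complement of a union of $n$ equally oriented orthants in dimension $D$ has $O(n^{\lfloor D/2\rfloor})$ corners \cite{BPS,BSTY}, as in the Upper Bound Theorem for polytopes \cite{McMullen}. We prove the same bound for any bounded number of alternations between unions and intersections. For $D\ge4$ this cannot be had by iterating the known bound, which would multiply the exponent at each alternation.

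Our second contribution concerns deep trees. For even $d\ge4$ the exponential dependence on $h$ is unavoidable, and logarithmic depth raises the exponent. Nevertheless, no tree has an exponent above $0.95d+0.05$. The exact exponent for trees of unrestricted depth remains open.

Our third contribution is that the exponent for DAGs is exactly $d-1$. Table~1 collects the results. For every even $d\ge22$, its three rows have three different exponents.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
$\RH$ formulas & Sometimes needed & Always sufficient\\ \hline
Trees of fixed depth $h\ge3$ & $\Omega(n^{\lceil d/2\rceil})$ & $O(n^{\lceil d/2\rceil})$\\
All trees & $\Omega(n^{d/2+0.18})$ for even $d\ge4$ & $O(n^{0.95d+0.05})$\\
DAGs & $\Omega(n^{d-1})$ & $O(n^{d-1})$
\end{tabular}

\vspace{.15cm}
{\footnotesize{\bf Table 1.} Number of clauses for size $n$ and fixed $d\ge2$.}
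\end{center}

As an illustration, take the following formula over three propositions, where $0,1,2,\ldots$ name increasing truth-values:
\begin{align*}
\varphi=(\vee\ \ &\{\wedge\ P_{\le0}\ Q_{\le m-1}\}\ \ \{\wedge\ P_{\le1}\ Q_{\le m-2}\}\ \ldots\ \{\wedge\ P_{\le m-1}\ Q_{\le0}\}\\
&\{\wedge\ (\vee\ R_{\le0}\ R^{\ge2})\ (\vee\ R_{\le2}\ R^{\ge4})\ \ldots\ (\vee\ R_{\le 2m-2}\ R^{\ge 2m})\,\}\,).
\end{align*}
\begin{enumerate}
\item It belongs to $\RH$ and has $4m$ literals.
\item Distributivity turns it into $m2^m$ clauses.
\item Only $O(m^2)$ of these clauses need to be kept.
\item No equivalent clausal formula has fewer than $m(m+1)$ clauses.
\end{enumerate}

Section~\ref{sec:back} gives the background. Section~\ref{sec:points} reduces the counting of clauses to the counting of minimal points. Section~\ref{sec:bounded} treats bounded depth, and Section~\ref{sec:deep} treats deep trees and DAGs. Section~\ref{sec:entail} applies the results to entailment. Related work, future work and conclusions follow, and two proofs are deferred to the Appendix.

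\section{Regular Clausal and Non-Clausal Formulas}\label{sec:back}

We use the notation of \cite{Imaz}. The set $\T$ of truth-values is infinite and totally ordered. An interpretation $\mathcal I$ maps the propositions $X_1,\ldots,X_d$ into $\T$.

\begin{definition}
For $\alpha\in\T$, the \emph{positive literal} $X^{\ge\alpha}$ is true when $\mathcal I(X)\ge\alpha$, and the \emph{negative literal} $X_{\le\alpha}$ is true when $\mathcal I(X)\le\alpha$.\footnote{One may instead read $X_{\le\alpha}$ as the complement of $X^{\ge\alpha}$. The upper bounds are unaffected, and in the constructions it suffices to raise each negative threshold by one.} \emph{NC formulas} are built from literals by conjunctions $\{\wedge\ \varphi_1\ldots\varphi_k\}$ and disjunctions $(\vee\ \varphi_1\ldots\varphi_k)$. A \emph{clause} is a disjunction of literals, and it is \emph{Horn} if at most one of them is positive.
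\end{definition}

\begin{definition}
A formula is \emph{negative} if all its literals are. It belongs to $\RH$ if each of its disjunctions has at most one disjunct that is not negative.
\end{definition}

\begin{definition}
The \emph{size} of a tree formula is its number of leaves, and that of a DAG is its number of arcs. A lone literal has size 1. The \emph{depth} is the largest number of connectives on a path from the root to a leaf.
\end{definition}

Constants and connectives with a single argument are always simplified away, which increases neither size nor depth.

We write $cl(\varphi)$ for the set of clauses produced by distributivity. For a conjunction it is the union of the sets of the conjuncts. For a disjunction it consists of all disjunctions of one clause from each disjunct. The equivalence $\varphi\equiv cl(\varphi)$ holds even if the literals are regarded as independent Boolean variables. If $\varphi\in\RH$, then all clauses of $cl(\varphi)$ are Horn \cite[Section 5]{Imaz}.

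\begin{definition}
A formula $\varphi\in\RH$ \emph{reduces to $c$ clauses} if it is equivalent to the conjunction of at most $c$ members of $cl(\varphi)$. A formula \emph{needs $c$ clauses} if every equivalent conjunction of clauses, Horn or not, has at least $c$ members.
\end{definition}

\noindent{\bf Remark.} Throughout, $d\ge2$ is fixed and hidden multiplicative constants may depend on it. A term $O(1)$ in an exponent is an absolute constant. Algorithms only compare thresholds, so we assume that these are given by their ranks.

\section{Relating Clauses to Minimal Points}\label{sec:points}

This section shows that the Horn problem with $d$ propositions is a monotone problem with $d-1$ variables, up to a factor of order $n$.

\begin{definition}
An \emph{upward formula} in $D$ variables is built by $\wedge$ and $\vee$ from leaves $[x_i\ge a]$, where $1\le i\le D$ and $a$ is a positive integer. Its \emph{minimal points} are the coordinatewise minimal $p\in\N^D$ at which it is true. Their number is denoted by $\mu(\psi)$.
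\end{definition}

Every non-zero coordinate of a minimal point is a threshold of the formula. Moreover, any $D-1$ coordinates of a minimal point determine the remaining one. Hence, for a tree or DAG of size $n$,
\begin{equation}\label{eq:trivial}
\mu(\psi)\le(n+1)^{D-1}.
\end{equation}
Also, $\mu$ is multiplicative under conjunctions of formulas with disjoint sets of variables.

\begin{example}\label{ex:stair}
The \emph{staircase} $\bigwedge_{a=1}^m([x\ge a]\vee[y\ge m+1-a])$ says that $x+y\ge m$. It has size $2m$ and $m+1$ minimal points.
\end{example}

\begin{lemma}\label{lem:upper}
Let $\varphi\in\RH$ be a tree of size $n$ and depth $h$ over $d$ propositions. Suppose that every upward tree in $d-1$ variables, of size at most $n$ and depth at most $h$, has at most $G$ minimal points, where $G\ge1$. Then $\varphi$ reduces to $d(n+1)G$ clauses. The same holds with DAGs in place of trees.
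\end{lemma}

\begin{proof}
Let $\mathcal C_j$ consist of the clauses of $cl(\varphi)$ that have no positive literal on a proposition other than $X_j$. As the clauses are Horn, the sets $\mathcal C_1,\ldots,\mathcal C_d$ cover $cl(\varphi)$. Let $\varphi_j$ result from $\varphi$ by replacing with $\top$ all positive literals on propositions other than $X_j$. The same replacement in $cl(\varphi)$ shows that $\varphi_j\equiv\mathcal C_j$.

The literals of $\varphi$ on $X_i$ divide $\T$ into at most $n+1$ consecutive classes. Number them upwards from 0, and let $x_i$ be the number of the class of $X_i$. Once $x_j$ is fixed to a class $t$, only negative literals remain in $\varphi_j$. Its negation is therefore a constant or an upward formula $\psi_{j,t}$ in the other $d-1$ variables, with no greater size or depth and with class numbers as thresholds.

For each minimal point $p$ of $\psi_{j,t}$, select a clause of $\mathcal C_j$ that is false at $(t,p)$. This clause has only negative literals outside $X_j$, so it is false at $(t,p')$ for all $p'\ge p$. At most $d(n+1)G$ clauses are selected altogether. An interpretation that falsifies $\varphi$ falsifies some $\varphi_j$, and hence a selected clause.
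\end{proof}

For the converse, let $\psi$ be an upward formula. Choose a sufficiently long increasing sequence in $\T$ and name its members $0,1,2,\ldots$ Let $\overline\psi$ be the negative formula obtained by exchanging $\wedge$ with $\vee$ and replacing $[x_i\ge a]$ with $(X_i)_{\le a-1}$. If $x_i$ counts the named values strictly below $\mathcal I(X_i)$, then $\mathcal I$ satisfies $\overline\psi$ exactly when $\psi(x)$ is false. Put also
\[
\chi_N(X)=\{\wedge\ (\vee\ X_{\le0}\ X^{\ge2})\ \ldots\ (\vee\ X_{\le 2N-2}\ X^{\ge 2N})\,\}.
\]
Among $0,\ldots,2N$, this formula is false exactly at the odd values.

\begin{lemma}\label{lem:lower}
If $\psi$ is an upward formula in $d-1$ variables, then $(\vee\ \overline\psi\ \chi_N(X_d))$ belongs to $\RH$ and needs $N\mu(\psi)$ clauses.
\end{lemma}

\begin{proof}
Membership holds because $\overline\psi$ is negative and $\chi_N$ is Horn. The formula is false at the $N\mu(\psi)$ points $(p,t)$ with $p$ minimal and $t<2N$ odd. The interpretations that falsify a clause form a product of intervals. Suppose that such a product contains two of these points, $(p,t)$ and $(p',t')$. If $t<t'$, it contains the model $(p,t+1)$. If $p\ne p'$, it contains the model $(\min(p,p'),t)$. So a clause implied by the formula excludes at most one of the points.
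\end{proof}

\begin{example}
The formula $(\vee\ \chi_N(X_1)\ \ldots\ \chi_N(X_d))$ has depth three and lies outside $\RH$. The same argument, applied to the points whose coordinates are all odd, shows that it needs $N^d$ clauses.
\end{example}

\section{Trees of Bounded Depth}\label{sec:bounded}

The aim of this section is the following extension of the Upper Bound Theorem.

\begin{theorem}\label{th:ubt}
Let $\lambda=(D+1)^D$ and $k=\lfloor D/2\rfloor$. Every upward tree $\psi$ in $D$ variables, of size $n$ and depth $h$, satisfies
\[
\mu(\psi)\le D+2^{D+1}\lambda\,\bigl((4\lambda)^h n\bigr)^{k}.
\]
Its minimal points can be listed in time $(4\lambda)^{hk}n^{k+O(1)}$.
\end{theorem}

A minimal point is pinned down by at most $D$ leaves, which may lie in $D$ different branches. We will move the point, reversibly, until every branch in use holds at least two of its leaves. Then at most $k$ branches are in use, and we can descend into them. Subsection~\ref{sub:slide} describes the moves and Subsection~\ref{sub:count} does the counting. The theorem is trivial for $D=1$ or $h=0$, so we assume $D\ge2$ and $h\ge1$.

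We call a tree \emph{generic} if no two leaves on the same variable have the same threshold.

\begin{lemma}\label{lem:generic}
For each upward tree $\psi$ of size $n$ there is a generic tree $\psi'$, differing from it only in the thresholds, such that every minimal point of $\psi$ equals $\lceil q/n\rceil$ for some minimal point $q$ of $\psi'$.
\end{lemma}

\begin{proof}
Number the leaves $0,\ldots,n-1$, and change the threshold $a$ of leaf $e$ into $na-e$. Then $\psi'(nx)=\psi(x)$ for all $x\in\N^D$. Given a minimal point $p$ of $\psi$, take a minimal point $q\le np$ of $\psi'$. The point $\lceil q/n\rceil$ satisfies $\psi$ and is at most $p$, so it equals $p$.
\end{proof}

\subsection{Sliding}\label{sub:slide}

Fix a generic tree $\psi$ and a number $M$ greater than all its thresholds. We evaluate the nodes of $\psi$ on the real cube $[0,M]^D$. A node counts as lying \emph{under} itself and under its ancestors.

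\begin{definition}
A \emph{grid point} is a point $p$ such that each $p_i$ is $0$, $M$ or a threshold on $x_i$. We denote by $\Lambda(p)$ the set of leaves $[x_i\ge a]$ with $a=p_i$. It has at most one leaf per variable.
\begin{itemize}
\item A set of leaves \emph{touches} a node if one of its members lies under that node. A node is \emph{touched at $p$} if $\Lambda(p)$ touches it.
\item A node is \emph{neutral} at a point if it is true there and its parent is $\wedge$, or false there and its parent is $\vee$.
\item A node $u$ is \emph{open at $p$} if, at $p$, every untouched child of a touched connective under $u$ is neutral.
\end{itemize}
\end{definition}

We use one elementary fact about trees. Suppose that a single leaf changes its value. Then an ancestor $u$ changes its value if and only if all nodes hanging off the path from $u$ down to that leaf are neutral.

\begin{definition}
A set $U$ of connectives is \emph{admissible} if $|U|\le k$ and no member lies under another. We denote by $V(U)$ the set of grid points $p$ such that:
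\begin{enumerate}
\item[(a)] every leaf of $\Lambda(p)$ lies under a member of $U$;
\item[(b)] every member of $U$ is open at $p$ and has at least two leaves of $\Lambda(p)$ under it.
\end{enumerate}
For $v\in U$, the set $Z(U,v)$ is defined in the same way, except that for the member $v$ condition (b) is replaced with:
\begin{enumerate}
\item[(c)] at $p$, the touched children of $v$ are open and its untouched children are neutral.
\end{enumerate}
A \emph{successor} of $(U,v)$ is an admissible set $(U\setminus\{v\})\cup W$, where $W$ is a possibly empty set of children of $v$.
\end{definition}

Note that $V(\emptyset)=\{0,M\}^D$ and $V(U)\subseteq Z(U,v)$. At a point of $Z(U,v)$, the node $v$ need not be touched.

\begin{lemma}\label{lem:slide}
We have $|Z(U,v)|\le\lambda\sum_{U'}|V(U')|$, where $U'$ ranges over the successors of $(U,v)$. Moreover, each point of $Z(U,v)$ can be moved into some $V(U')$ by changing one coordinate at a time, without leaving $Z(U,v)$.
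\end{lemma}

\begin{proof}
Write $Z=Z(U,v)$ and take $p\in Z$. Suppose that some child $w$ of $v$ has exactly one leaf $\ell$ of $\Lambda(p)$ under it, and let $x_i$ be the variable of $\ell$. We construct a point $q\in Z$, called the \emph{slide} of $p$ in direction $i$.

\smallskip
\emph{The guards.} Put $\Lambda'=\Lambda(p)\setminus\{\ell\}$. A \emph{guard} is a node that is not touched by $\Lambda'$ and whose parent is either $v$, or a connective that is touched by $\Lambda'$ and lies under a member of $U$. No guard lies under another. The node $w$ is a guard. All other guards are untouched at $p$, and they are neutral at $p$ because $p\in Z$.

Let the $i$-th coordinate $t$ vary in $[0,M]$, keeping the others fixed. The guards with parent $\wedge$ are all true exactly when $t\ge a$, for some $a\ge0$. The guards with parent $\vee$ are all false exactly when $t<b$, where $b$ is a threshold or $\infty$. Since $\Lambda'$ is determined by the fixed coordinates, so are $a$ and $b$.

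Near $t=p_i$, the guards other than $w$ are constant, while $w$, being open, has the value of $\ell$. Therefore
\[
a=p_i<b\quad\text{if $v$ is $\wedge$,}\qquad\qquad a<p_i=b\quad\text{if $v$ is $\vee$.}
\]
We obtain $q$ by moving to the other end of the interval: $q_i=\min(b,M)$ in the first case and $q_i=a$ in the second. In both cases, $q$ and $i$ determine $p$.

\smallskip
\emph{The point $q$ lies in $Z$.} If $q_i\in\{0,M\}$, then $\Lambda(q)=\Lambda'$ and all guards are neutral at $q$. Thus $q\in Z$.

Otherwise $\Lambda(q)=\Lambda'\cup\{\ell'\}$, where $\ell'$ is the only leaf whose value changes at $t=q_i$. By the definition of $a$ and $b$, some guard $g$ changes its value there, and the parent of $g$ carries the connective opposite to that of $v$. So $\ell'$ lies under $g$, and $g$ is open at $q$. The other guards are constant near $t=q_i$, so they are still neutral at $q$. No member of $U\setminus\{v\}$ has lost a leaf. Again $q\in Z$.

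\smallskip
\emph{Progress.} The guard $g$, when it exists, is not a child of $v$, and its parent is already touched by $\Lambda'$. Hence the children of $v$ touched at $q$ are those touched at $p$, with $w$ removed.

After at most $D$ slides we thus reach a point of $Z$ at which every touched child of $v$ holds at least two leaves. Let $W$ be the set of these children. The members of $U'=(U\setminus\{v\})\cup W$ hold at least two leaves each, out of at most $D$. So $U'$ is admissible, and the point lies in $V(U')$. The starting point is determined by the final point and the sequence of directions, and there are at most $\sum_{j=0}^D D^j\le\lambda$ such sequences.
\end{proof}

\begin{example}
Let $\psi=([x\ge1]\vee[y\ge4])\wedge([x\ge3]\vee[y\ge2])$, and let $v$ be its root. The minimal point $(1,2)$ has one leaf in each conjunct. Sliding in direction $x$ releases the first conjunct and stops when the guard $[x\ge3]$ becomes true. At the resulting point $(3,2)$, both leaves lie in the second conjunct.
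\end{example}

\subsection{Counting}\label{sub:count}

Each use of Lemma~\ref{lem:slide} costs a factor $\lambda$, and slides may move leaves from one branch to another. We control both effects by always expanding the heaviest node, for a weight that combines size and depth.

For a node $u$ whose sub-formula has size $n(u)$ and depth $h(u)$, put $\omega(u)=(4\lambda)^{h(u)}n(u)$. The weights of the children of $u$ add up to at most $\omega(u)/(4\lambda)$. Define
\[
\beta(\emptyset)=2^D,\qquad \beta(U)=\lambda\sum_{U'}\beta(U'),
\]
where $U'$ ranges over the successors of $(U,v)$ for a fixed heaviest member $v$ of $U$. The recursion terminates, because fewer nodes lie under $U'$ than under $U$. By Lemma~\ref{lem:slide}, $|V(U)|\le|Z(U,v)|\le\beta(U)$.

\begin{lemma}\label{lem:count}
Let $U$ be admissible with $r$ members, and let $A\ge1$ be at least as large as each of their weights. Then
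\[
\beta(U)\le 2^D(2\lambda)^r A^{k-r}\prod_{u\in U}\omega(u).
\]
\end{lemma}

\begin{proof}
We argue by induction along the recursion. The case $U=\emptyset$ is clear. Otherwise, as $r\le k$, it suffices to treat $A=\omega(v)$. This value also bounds the weights in every successor. Let $R$ be the right-hand side of the claim.

By induction, a successor with $|W|=j$ satisfies
\[
\beta(U')\le R\,(2\lambda)^{j-1}A^{-j}\prod_{w\in W}\omega(w).
\]
Over all sets $W$ of $j$ children, these products add up to at most $(A/(4\lambda))^j$. Consequently
\[
\beta(U)\le\lambda R\sum_{j\ge0}\frac{(2\lambda)^{j-1}}{(4\lambda)^j}=\frac R2\sum_{j\ge0}2^{-j}=R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ubt}]
By Lemma~\ref{lem:generic} we may assume that $\psi$ is generic. Let $\rho$ be its root. At most $D$ minimal points have fewer than two non-zero coordinates. Any other minimal point $p$ is a grid point with $|\Lambda(p)|\ge2$. Making one leaf of $\Lambda(p)$ false makes $\psi$ false, so all nodes hanging off the path to that leaf are neutral. Hence $\rho$ is open at $p$ and $p\in V(\{\rho\})$. Lemma~\ref{lem:count} with $A=\omega(\rho)$ gives the bound.

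To list $V(U)$, first list $V(U')$ for all successors and keep the points that lie in $Z(U,v)$. From these, search through $Z(U,v)$ by changing one coordinate at a time. By Lemma~\ref{lem:slide} the search finds all of $Z(U,v)$, from which $V(U)$ is filtered. Each point has $O(n)$ neighbours, and membership is tested in polynomial time. So a call costs $\beta(U)n^{O(1)}$ apart from its sub-calls. The values of $\beta$ on its immediate sub-calls add up to $\beta(U)/\lambda$, and the total time is therefore $\beta(\{\rho\})n^{O(1)}$. Finally, each candidate is tested for minimality by $D+1$ evaluations.
\end{proof}

We can now answer our question for bounded depth.

\begin{theorem}\label{th:bounded}
For each $d\ge2$ there is a constant $C_d$ such that every $\RH$ tree over $d$ propositions, of size $n$ and depth $h\ge1$, reduces to $C_d^{\,h}n^{\lceil d/2\rceil}$ clauses. For every $N$, some $\RH$ tree over $d$ propositions, of size $O(N)$ and depth at most three, needs $N^{\lceil d/2\rceil}$ clauses.
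\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper} and Theorem~\ref{th:ubt}, since $1+\lfloor(d-1)/2\rfloor=\lceil d/2\rceil$. For the lower bound, write $\lfloor(d-1)/2\rfloor$ staircases with $m=N$, on disjoint pairs of variables, as one conjunction of depth two. Then apply Lemma~\ref{lem:lower}. For $d=2$ use the leaf $[x_1\ge1]$ instead.
\end{proof}

In particular, depth $o(\log n)$ still gives $n^{\lceil d/2\rceil+o(1)}$ clauses.

\section{Deep Trees and DAGs}\label{sec:deep}

We now drop the two hypotheses of Theorem~\ref{th:bounded} in turn.

\subsection{Deep Trees}

In three variables, one extra level can multiply the number of minimal points by more than it multiplies the size. In the next lemma, points and thresholds range over all integers.

\begin{lemma}\label{lem:gadget}
Let $\psi$ be an upward tree on $\Z^3$ of size $n$ and depth $h$, with $G$ minimal points. Then some upward tree on $\Z^3$ of size $16n$ and depth $h+1$ has at least $27G$ minimal points.
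\end{lemma}

\begin{proof}
Let $S$ consist of the 16 points
\[
(14,0,0),\quad(0,14,0),\quad(0,0,14),\quad(14-j,\,j,\,j)\ \text{ for }1\le j\le13.
\]
Call $y\in\{0,\ldots,14\}^3$ \emph{covered} if $y\ge s$ for some $s\in S$. This happens exactly when some coordinate is 14 or $y_1+\min(y_2,y_3)\ge14$. Let $Y$ consist of the points $(j,13-j,13)$ and $(j,13,13-j)$ for $0\le j\le13$. There are 27 of them, as the two lists meet only at $j=0$. No point of $Y$ is covered, but each becomes covered when any coordinate is raised by one.

Define
\[
\psi'(x)=\bigvee_{s\in S}\psi\bigl(\lfloor(x-s)/15\rfloor\bigr).
\]
Each disjunct is a copy of $\psi$ in which $[x_i\ge a]$ has become $[x_i\ge15a+s_i]$. Let $p$ be a minimal point of $\psi$ and let $y\in\{0,\ldots,14\}^3$. The point $\lfloor(15p+y-s)/15\rfloor$ is at most $p$, with equality exactly when $y\ge s$. So $\psi'(15p+y)$ is true exactly when $y$ is covered. Hence the $27G$ distinct points $15p+y$ with $y\in Y$ are maximal false points of $\psi'$.

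Their negatives are minimal points of the function $\neg\psi'(-x)$. An upward tree for it is obtained from $\psi'$ by exchanging the connectives and changing each threshold $a$ into $1-a$.
\end{proof}

\begin{theorem}\label{th:deeplower}
Let $d\ge4$ be even, $j\ge0$, $m\ge1$ and $N=16^jm$. Some $\RH$ tree over $d$ propositions, of size $O(N)$ and depth at most $j+4$, needs $(27/16)^jN^{d/2}$ clauses. In particular, some $\RH$ trees of size $n$ and depth $O(\log n)$ need $\Omega(n^{d/2+0.18})$ clauses.
\end{theorem}

\begin{proof}
The tree $\bigvee_{a=1}^m([x_1\ge a]\wedge[x_2\ge-a]\wedge[x_3\ge0])$ has $m$ minimal points in $\Z^3$. Apply Lemma~\ref{lem:gadget} to it $j$ times, and translate the result so that all thresholds are positive. This gives an upward tree of size $3N$ and depth at most $j+2$, with at least $(27/16)^jN$ minimal points. Conjoin it with $(d-4)/2$ staircases of size $2N$ on fresh variables, and apply Lemma~\ref{lem:lower}. For the last claim take $m=1$ and note that $\log_{16}(27/16)>0.18$.
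\end{proof}

For large $d$, however, depth cannot bring a tree close to the trivial bound \eqref{eq:trivial}.

\begin{lemma}\label{lem:shrink}
An upward tree in $D$ variables with $L_i$ leaves on $x_i$ has at most $1000^D\prod_i(L_i+1)^{0.95}$ minimal points. If its size is $n$, they can be listed in time $n^{0.95D+O(1)}$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:deepupper}
Every $\RH$ tree of size $n$ over $d$ propositions reduces to $O(n^{0.95d+0.05})$ clauses.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:upper} with Lemma~\ref{lem:shrink} for $D=d-1$.
\end{proof}

\subsection{DAGs}

With sharing, the bound \eqref{eq:trivial} is attained up to a constant factor.

\begin{lemma}\label{lem:dag}
Let $B\ge2$ and $r\ge1$ be integers, and let $m=B^r$. There is an upward DAG in $D$ variables, of size $O(B^{D+1}m)$ and depth at most $2r+2$, for which every $x\in\N^D$ with $x_1+\cdots+x_D=m$ is a minimal point.
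\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:dag}
Every $\RH$ DAG of size $n$ over $d\ge2$ propositions reduces to $O(n^{d-1})$ clauses, and some need $\Omega(n^{d-1})$ clauses. For each $\varepsilon>0$, some $\RH$ DAGs whose depth depends only on $d$ and $\varepsilon$ need $\Omega(n^{d-1-\varepsilon})$ clauses.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper} and \eqref{eq:trivial}. For $D=d-1$, the DAG of Lemma~\ref{lem:dag} has $\Omega(m^{d-2})$ minimal points. Lemma~\ref{lem:lower} with $N=m$ then gives an $\RH$ DAG of size $O(B^dm)$ and depth at most $2r+3$ that needs $\Omega(m^{d-1})$ clauses. For $B=2$ the size is $O(m)$. For fixed $r$ and growing $B$ it is $O(m^{1+d/r})$, which yields the last claim when $r$ is large enough.
\end{proof}

\section{Entailment between Horn Non-Clausal Formulas}\label{sec:entail}

Checking that one rule base implies another, or that two are equivalent, does not reduce directly to satisfiability in $\RH$, because the class is not closed under negation. Inspecting all cells takes time $n^{d+O(1)}$. For trees our bounds give faster algorithms when $d$ is large.

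\begin{theorem}\label{th:alg}
Let $\varphi$ and $\varphi'$ be $\RH$ trees over $d$ propositions, of total size $n$. Then $\varphi\models\varphi'$ is decidable in time $n^{0.95d+O(1)}$. If the depth of $\varphi'$ is bounded by a constant, it is decidable in time $n^{d/2+O(1)}$.
\end{theorem}

\begin{proof}
Carry out the proof of Lemma~\ref{lem:upper} for $\varphi'$, listing the minimal points by Lemma~\ref{lem:shrink} or Theorem~\ref{th:ubt}. A clause falsified by a given non-model is found by descending the formula, taking one false conjunct of each conjunction and all disjuncts of each disjunction.

It remains to test $\varphi\models C$ for each selected clause $C$. Replace $\T$ with the finitely many classes defined by the thresholds. The negation of $C$ is then a conjunction of literals, so $\varphi\wedge\neg C$ belongs to $\RH$. Satisfiability in $\RH$ is decidable in polynomial time, with an exponent independent of $d$ \cite[Section 6]{Imaz}.
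\end{proof}

The Strong Exponential Time Hypothesis (SETH) \cite{IP} implies that there is no $\delta>0$ for which propositional clausal satisfiability, with $v$ variables and $r$ clauses, is decidable in time $2^{(1-\delta)v}\,\mathrm{poly}(v,r)$.

\begin{theorem}\label{th:seth}
Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. Entailment between negative formulas over $d$ propositions is not decidable in time $O(n^{\lfloor d/2\rfloor-\varepsilon})$ for trees of depth at most three, nor in time $O(n^{d-1-\varepsilon})$ for DAGs.
\end{theorem}

\begin{proof}
We use the splitting method of Williams \cite{Williams}. Divide the $v$ variables of a propositional formula $F$ with $r$ clauses into $k$ equal blocks, padding if necessary. Number the assignments to each block $0,\ldots,m-1$, where $m=2^{v/k}$. Let $S_{j,c}$ be the set of assignments to block $j$ that satisfy clause $c$.

For trees, take $k=\lfloor d/2\rfloor$ and put
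\[
\psi_1=\bigwedge_c\ \bigvee_{j,\ a\in S_{j,c}}\bigl([x_j\ge a]\wedge[y_j\ge m-a]\bigr),\qquad
\psi_2=\bigvee_j\,[x_j+y_j\ge m+1].
\]
Here $[x_j\ge0]$ is $\top$, and the disjuncts of $\psi_2$ are staircases. Where $\psi_2$ is false, a true term of $\psi_1$ forces $x_j=a$. So a point that satisfies $\psi_1$ but not $\psi_2$ yields a model of $F$. Conversely, a model $(a_1,\ldots,a_k)$ of $F$ yields such a point, with $x_j=a_j$ and $y_j=m-a_j$. Thus $F$ is unsatisfiable exactly when $\overline{\psi_2}\models\overline{\psi_1}$. The size is $O(rm)$.

For DAGs, take $k=d-1$ and variables $x_1,\ldots,x_d$. Replace $[y_j\ge m-a]$ with $[\sum_{i\ne j}x_i\ge km-a]$, and replace $\psi_2$ with $[\sum_ix_i\ge km+1]$. All these conditions are outputs of $d$ sorting networks applied to leaves $[x_i\ge b]$ with $1\le b\le km+1$. Such networks have $O(m\log^2m)$ connectives \cite{Batcher}. The previous argument applies, with $x_d=km-\sum_ja_j$ in the converse direction.

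In either case, time $O(n^{k-\varepsilon})$ would decide $F$ in time $2^{(1-\varepsilon/k)v}\,\mathrm{poly}(v,r)$.
\end{proof}

\noindent{\bf Remark.} Section 7 of \cite{Imaz} answers NC queries in polynomial time by evaluating them in the least model. That test is correct for queries whose literals are all positive, but not for arbitrary ones. For instance, over $[0,1]$ the query $P_{\le.5}$ holds in the least model of the empty program without following from it. Hence it does not apply to the instances of Theorem~\ref{th:seth}.

\section{Related Work}

\subsection{Horn Non-Clausal Formulas}

Regular Horn clauses are studied in \cite{Hahnle}. The class $\RH$, its tractability and its clausal form come from \cite{Imaz}, and the propositional version, with its exponential succinctness, from \cite{ImazProp}. Neither of the latter papers fixes the number of propositions. If new propositions are allowed, naming sub-formulas gives a short equisatisfiable clausal formula \cite{PG}. Our question is about equivalence in the original vocabulary, which is what the right-hand side of an entailment requires.

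\subsection{Orthants and Monomial Ideals}

{\bf Depth two.} The case $h=2$ of Theorem~\ref{th:ubt} is known in several guises. Bayer, Peeva and Sturmfels \cite{BPS}, building on work of Scarf, bound the Betti numbers of monomial ideals by the face numbers of cyclic polytopes; see also Agnarsson \cite{Agnarsson}. Boissonnat, Sharir, Tagansky and Yvinec \cite{BSTY} bound the complexity of unions of equal axis-parallel cubes. The bound appears for maximal empty orthants in \cite{KRSV}, and for search regions in multi-objective optimization in \cite{KLV}. For $D\le3$ it is linear, and iterating it gives a bound of the same form as ours. We know of no earlier bound with exponent $\lfloor D/2\rfloor$ for arbitrary fixed depth and $D\ge4$.

In algebraic terms, Theorem~\ref{th:ubt} concerns a monomial ideal in $D$ variables written with $n$ occurrences of ideals $(z_i^a)$ and a bounded nesting of sums and intersections. It says that such an ideal has $O(n^{\lfloor D/2\rfloor})$ minimal generators.

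{\bf Depth three.} The closest work beyond depth two concerns intersections of unions of orthants with arbitrary orientations. Improving on Chew, Dor, Efrat and Kedem \cite{CDEK}, Chan \cite{Chan} tests their emptiness and computes their volume in time $O(n^{D/2}\log^{D/2}n)$ for $D\ge4$. These are bounds on running time at one fixed depth. At that depth they are sharper than Theorem~\ref{th:alg}, but they do not bound the number of minimal points.

{\bf Techniques.} Perturbing thresholds as in Lemma~\ref{lem:generic} is standard \cite{BPS}. Charging a vertex of an arrangement to another one by moving along an edge is also an established method \cite{BSTY}. What we add is the use of such moves to keep two leaves in every active sub-formula, together with the weighted order of expansion. The set $S$ of Lemma~\ref{lem:gadget} realizes the classical maximum of $2r-5$ corners for $r$ generators in three variables \cite{BPS}; the new step is its iteration with alternating connectives. Lemma~\ref{lem:shrink} adapts Subbotovskaya's shrinkage argument \cite{Subb} to ordered variables, and Lemma~\ref{lem:dag} is a pruned form of Batcher's odd-even merging \cite{Batcher}.

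\section{Future Work}

\noindent{\bf (1) The exponent of deep trees.} For $d=2$ and $d=3$, the exponents of Theorems~\ref{th:bounded} and~\ref{th:dag} coincide, so the question is settled. For $d=4$ we only know that the exponent for trees lies between $2.18$ and $3$. For odd $d\ge5$ we do not know whether it exceeds $\lceil d/2\rceil$.

\vspace{.15cm}
\noindent{\bf (2) A bound without depth.} Does every upward tree in $D$ variables have at most $n^{D/2+o(1)}$ minimal points? Lemma~\ref{lem:gadget} does not exclude this. Since $\mu$ is multiplicative, a larger exponent for a single $D$ would give an exponent above $(1/2+c)D$, for some $c>0$ and all large $D$.

\vspace{.15cm}
\noindent{\bf (3) Entailment.} For bounded depth, Theorems~\ref{th:alg} and~\ref{th:seth} differ by an additive constant in the exponent. This gap matters most for small $d$.

\section{Conclusion}

We have measured the succinctness of $\RH$ when the number $d$ of propositions is fixed and the number of thresholds grows. The worst-case number of clauses is $\Theta(n^{\lceil d/2\rceil})$ for trees of any fixed depth at least three, and $\Theta(n^{d-1})$ for DAGs. For trees of unrestricted depth we have bounds but not the exact exponent, which lies strictly between these two for every even $d\ge22$. Under SETH, the same contrast between $d/2$ and $d$ separates bounded-depth trees from DAGs in the complexity of entailment.

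\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:shrink}]
Put $\alpha=0.95$ and $\Phi(\psi)=\prod_i(L_i+1)^\alpha$. By Lemma~\ref{lem:generic} and associativity, we may assume that $\psi$ is generic and that all its connectives are binary. We prove $\mu(\psi)\le1000^D\Phi(\psi)$ by induction on the number of leaves, counting a constant as having none.

Let $x$ be a variable with the most leaves, and let $K-1$ be their number. If $K\le1000$, each coordinate of a minimal point has at most 1000 possible values, and we are done. So let $K>1000$.

\smallskip
\emph{Simplification.} For a leaf $\ell$ on $x$, let $E(\ell)$ be the set of leaves on other variables that lie under the parent of $\ell$. If $E(\ell)$ is empty, then the parent mentions only $x$ and can be replaced with one of its leaves.

Suppose that no $E(\ell)$ is empty, but that two leaves on $x$ have the same set $E$ and parents with the same connective. Let $u$ be the higher of the two parents, and let $z$ be the lowest common ancestor of $E$. Only leaves on $x$ hang off the path from $u$ down to $z$, and there are at least two of them. Let $u_0$ and $u_1$ result from $u$ by replacing $z$ with false and with true. Each is equivalent to a constant or to one of the hanging leaves. By monotonicity,
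\[
u\equiv(z\wedge u_1)\vee u_0,
\]
and $u\equiv u_0$ if $u_0\equiv u_1$. This rewriting keeps at most two of the hanging leaves, each at most once. If there were exactly two, their parents carry the same connective, so $u_0$ or $u_1$ is constant and at most one is kept.

In both situations we obtain an equivalent generic tree with fewer leaves and no larger $L_i$, and induction applies. We may therefore assume:
\begin{quote}
$(*)$ The sets $E(\ell)$ are non-empty, and they are distinct for leaves whose parents carry the same connective.
\end{quote}

\emph{Branching.} The thresholds on $x$ divide $\N$ into $K$ cells. Put $q=\lfloor K/4\rfloor$, and group the cells into three consecutive intervals $I_1,I_2,I_3$ of $q$, $K-2q$ and $q$ cells. Obtain $\psi_j$ by replacing the leaves on $x$ that are constant on $I_j$ with their values, and simplifying. It has fewer leaves on $x$ than $I_j$ has cells.

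Let $p$ be a minimal point of $\psi$ whose $x$-coordinate lies in $I_j$. It is above some minimal point $p'$ of $\psi_j$. Raising the $x$-coordinate of $p'$ to $\min I_j$, if it is smaller, gives a point that satisfies $\psi$ and is at most $p$. That point is $p$. Hence $\mu(\psi)\le\mu(\psi_1)+\mu(\psi_2)+\mu(\psi_3)$, and it suffices to show that $\sum_j\Phi(\psi_j)\le\Phi(\psi)$.

\smallskip
\emph{Shrinkage.} There are $K-2q+1\ge K/2$ leaves on $x$ that are false throughout $I_1$ and true throughout $I_3$. Say that $f_1$ of them have parent $\wedge$ and $f_3$ have parent $\vee$.

In $\psi_1$, the parents of the first $f_1$ leaves become false, so their sets $E(\ell)$ disappear. By $(*)$ these sets are distinct and non-empty, and any two are nested or disjoint. Such a family on $e$ elements has at most $2e$ members. So at least $f_1/2$ leaves on other variables disappear. Since every $L_i+1$ is at most $K$, the product of the numbers $L_i+1$ over these variables is multiplied by at most $\exp(-f_1/(2K))$. The same holds for $\psi_3$ with $f_3$.

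Using $e^{-s}+e^{-t}\le1+e^{-s-t}$ for $s,t\ge0$, and $(K-2q)/K\le0.502$, we obtain
\[
\frac{\Phi(\psi_1)+\Phi(\psi_2)+\Phi(\psi_3)}{\Phi(\psi)}\le4^{-\alpha}\bigl(1+e^{-\alpha/4}\bigr)+0.502^{\alpha}<0.4793+0.5197<1.
\]
This completes the induction.

\smallskip
\emph{Listing.} Each step above takes polynomial time. The recursion has depth at most $n$. It has at most $\Phi(\psi)$ terminal calls, because $\Phi\ge1$ and the sum of $\Phi$ never increases. Each terminal call supplies at most $1000^D$ candidates, which are mapped back as described and tested for minimality.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dag}]
Let $H=\{x\in\N^D:\sum_ix_i=m\}$. For $0\le l\le r$ and $0\le u<B^l$, put
\[
F_{l,u}(x)=\sum_{i=1}^D\Bigl\lfloor\frac{x_i+u}{B^l}\Bigr\rfloor.
\]
There are at most $2m$ pairs $(l,u)$. On $H$, the sum without rounding is constant, so $F_{l,u}$ takes at most $D$ values there. For each such value $t$ we build a node $g_{l,u,t}$ with two properties:
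\begin{enumerate}
\item[(i)] if $g_{l,u,t}$ is true at $x\in\N^D$, then $F_{l,u}(x)\ge t$;
\item[(ii)] if $x\in H$ and $F_{l,u}(x)=t$, then $g_{l,u,t}$ is true at $x$.
\end{enumerate}

For $l=r$, let the node say that at least $t$ of the leaves $[x_i\ge m-u]$ are true. This takes constant size and depth at most two. Property (i) is clear, and (ii) holds because on $H$ each summand of $F_{r,u}$ is 0 or 1.

For $l<r$, write $y_i=\lfloor(x_i+u)/B^l\rfloor$, and for $0\le j<B$ put
\[
t_j(x)=F_{l+1,\,u+jB^l}(x)=\sum_i\lfloor(y_i+j)/B\rfloor.
\]
Since $\sum_{j=0}^{B-1}\lfloor(y+j)/B\rfloor=y$ for every integer $y$, we have $\sum_jt_j(x)=F_{l,u}(x)$. The vector $(t_j(x))_j$ is determined by $\sum_iy_i$ and the residues of the $y_i$ modulo $B$. So at most $B^D$ vectors $(t_0,\ldots,t_{B-1})$ arise from points $x\in H$ with $F_{l,u}(x)=t$. Define
\[
g_{l,u,t}=\bigvee_{(t_0,\ldots,t_{B-1})}\ \bigwedge_{j=0}^{B-1}g_{l+1,\,u+jB^l,\,t_j},
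\]
where the disjunction ranges over these vectors. Properties (i) and (ii) follow from the same properties at level $l+1$. The node adds $O(B^{D+1})$ arcs and two levels of connectives, which gives the stated size and depth.

The root $g_{0,0,m}$ is true on $H$ by (ii), and false wherever $\sum_ix_i<m$ by (i). So every point of $H$ is minimal.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Agnarsson} G. Agnarsson. The number of outside corners of monomial ideals. \emph{Journal of Pure and Applied Algebra} 117--118, 1997.

\bibitem{Batcher} K. E. Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 1968.

\bibitem{BPS} D. Bayer, I. Peeva and B. Sturmfels. Monomial resolutions. \emph{Mathematical Research Letters} 5, 1998.

\bibitem{BSTY} J.-D. Boissonnat, M. Sharir, B. Tagansky and M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. \emph{Discrete \& Computational Geometry} 19, 1998.

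\bibitem{Chan} T. M. Chan. Minimum $L_\infty$ Hausdorff distance of point sets under translation: generalizing Klee's measure problem. arXiv:2303.09122, 2023.

\bibitem{CDEK} L. P. Chew, D. Dor, A. Efrat and K. Kedem. Geometric pattern matching in $d$-dimensional space. \emph{Discrete \& Computational Geometry} 21, 1999.

\bibitem{Hahnle} R. H\"ahnle. Exploiting data dependencies in many-valued logics. \emph{Journal of Applied Non-Classical Logics} 6, 1996.

\bibitem{Imaz} G. E. Imaz. A first polynomial non-clausal class in many-valued logic. arXiv:2110.12901, 2021.

\bibitem{ImazProp} G. E. Imaz. The Horn non-clausal class and its polynomiality. arXiv:2108.13744, 2021.

\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62, 2001.

\bibitem{KRSV} H. Kaplan, N. Rubin, M. Sharir and E. Verbin. Efficient colored orthogonal range counting. \emph{SIAM Journal on Computing} 38, 2008.

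\bibitem{KLV} K. Klamroth, R. Lacour and D. Vanderpooten. On the representation of the search region in multi-objective optimization. \emph{European Journal of Operational Research} 245, 2015.

\bibitem{McMullen} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.

\bibitem{PG} D. A. Plaisted and S. Greenbaum. A structure-preserving clause form translation. \emph{Journal of Symbolic Computation} 2, 1986.

\bibitem{Subb} B. A. Subbotovskaya. Realizations of linear functions by formulas using $\vee$, $\&$, $^-$. \emph{Soviet Mathematics Doklady} 2, 1961.

\bibitem{Williams} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science} 348, 2005.

\end{thebibliography}

\end{document}
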